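\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm}

\def\E{{\sf E}}
\def\P{{\sf P}}
\def\one{{\bf 1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{Matching Any Average of Content Caches\\ with Square-Root Spare Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under independent references, a cache that evicts its $k$th most recently used
object has the hit probabilities of a weighted average of two Least Recently
Used (LRU) caches. We show that one cache can match {\em any} average of caches,
given some spare room. Let objects have size at most $1$. Take any online
policies whose capacities have weighted mean $B$, or more generally any online
fractional cache of capacity $B$. We construct a randomized online policy of
capacity $B+33\sqrt{B}+62$ that never prefetches and whose hit probability, on
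every query of every fixed trace, is at least that of the average. So there is
no loss for any miss costs. The order $\sqrt{B}$ is optimal: for large $B$, spare
capacity $\sqrt{B}/30$ can be too little to match even the total misses of an
average of two policies. In particular, the optimal online miss curve need not be
convex. Finally, we show how to run a time-to-live caching network with
independent objects and known mean occupancy profiles under hard capacity limits.
If a node has mean occupancy at most $B$ and may decline to store an object, then
with capacity $B$ each of its hits is retained with probability at least
$1-31/\sqrt{B}$.
\end{abstract}

\section{Introduction}

A cache must respect its capacity at every instant. Caching policies are much
easier to design and analyze when capacity only has to be respected on average,
and this relaxation has been used in three ways: to interpolate between caches
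of different sizes, to store fractions of objects, and to manage each object by
its own timer. Each raises the question of what is lost on returning to a real
cache.

Kesidis \cite{Kesidis17} found the invariant distribution, under the Independent
Reference Model (IRM), of the $k$RU cache, which lies between LRU and Most
Recently Used (MRU) eviction. His formula implies that nothing is lost in this
instance: object by object, $k$RU has the hit probabilities of an average of a
smaller and a larger LRU cache (Section \ref{sec:kRU}). The related $K$-$L$
policies of Wood, Fernandez and Lang \cite{WFL83} were shown by Bilardi and
Versaci \cite{BV13} to attain, with fixed capacity, the best miss rate possible
under an average-occupancy constraint in the LRU stack model. In both cases the
smaller cache is always contained in the larger one. For other policies, Talus
\cite{Talus15} interpolates between two cache sizes by hashing the objects into
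two partitions. Its guarantee assumes that a sampled query stream has a rescaled
copy of the miss curve of the whole stream.

In competitive analysis, one usually designs a fractional policy and rounds it
online. With no spare capacity, the known roundings lose a factor $2$ for unit
costs \cite{BBK99}, and constant factors for general costs \cite{BBN12} and
sizes \cite{ACER12}. These are bounds on total cost, obtained by charging for the
objects that must be reloaded to repair the rounding.

Time-to-live (TTL) caches can be optimized object by object \cite{Dehghan16}, and
many TTL networks can be analyzed exactly \cite{Berger14}. By contrast,
\cite{Kesidis17} illustrates how hard capacity-driven networks are to analyze.
The usual way to fit a TTL cache into finite memory is to bound the probability
of overflow at one instant by Chernoff's inequality \cite{Dehghan16}. In
admission control for reusable resources, where early eviction is not allowed,
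this method gives a relative loss of order $\sqrt{(\log B)/B}$ \cite{GIU20}. When
accepted items never leave, the optimal order $1/\sqrt{B}$ is attained by the
schemes of Alaei \cite{Alaei14} and of Dinev and Weinberg \cite{DW23}.

In this paper, we determine the order of the spare capacity needed to lose
nothing at all. For objects of size at most $1$, every online fractional cache of
capacity $B$ is dominated, query by query on every fixed trace, by a randomized
online cache of capacity $B+O(\sqrt{B})$ (Theorem \ref{thm:main}). The bound does
not depend on the number of objects, the length of the trace or the costs. It
covers every average of online policies, nested or not. The order $\sqrt{B}$ is
necessary, even for total misses under a known demand distribution (Theorem
\ref{thm:lower}). The same construction runs TTL networks of any topology under
hard capacities with relative loss $O(1/\sqrt{B})$, provided that the objects are
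independent and their mean occupancy profiles are known (Corollary
\ref{cor:net}). To our knowledge, none of these three results was known.

The difficulty is that an evicted object cannot be recovered before its next
query, while an object that stays a long time is exposed to arbitrarily many
overflows. From \cite{DW23} we take the idea of comparing the amount accepted so
far with its expected value. We repeat this comparison as time passes, always
from the oldest object to the youngest, and let the eviction probability rise
geometrically with the excess. A two-parameter maximal inequality then controls
the entire stay of an object at once.

Section \ref{sec:bg} gives background and Section \ref{sec:scan} the eviction
rule. Sections \ref{sec:main} and \ref{sec:lower} prove the upper and lower
bounds. Networks are discussed in Section \ref{sec:net}, and a summary follows.

\section{Background}\label{sec:bg}

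There are $N$ objects. Object $n$ has size $\ell_n\in(0,1]$, so that capacity can
be measured in units of the largest object.

\subsection{The $k$RU cache as an average of two caches}\label{sec:kRU}

Suppose in this subsection that all sizes are $1$ and that the IRM holds. A $k$RU
cache of capacity $B<N$ ranks its objects by recency and evicts the one of rank
$k$ upon a miss. Under its invariant distribution
\cite[Corollary 4.1]{Kesidis17},\footnote{We read the first product in that
formula as King's LRU distribution, as the case $k=B$ requires.} the first $k$
objects have King's distribution \cite{King71} for an LRU cache of capacity $k$,
and the other $B-k$ form a uniformly random subset of the remaining $N-k$. Hence
the hit probability of object $n$ is
\begin{equation}\label{eq:kRU}
h_n^{k{\rm RU}}=\theta\, h_n^{{\rm LRU}(k)}+(1-\theta)\,h_n^{{\rm LRU}(N)},
\qquad \theta=\frac{N-B}{N-k},
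\end{equation}
where $h_n^{{\rm LRU}(N)}=1$. Moreover $\theta k+(1-\theta)N=B$. This identity
motivates what follows but is not used in the proofs.

\subsection{Policies and fractional caches}\label{sec:frac}

A {\em trace} is a sequence of queried objects $q_1,q_2,\ldots$ A {\em policy of
capacity $C$} chooses sets $S_0=\emptyset,S_1,S_2,\ldots$ such that
\begin{equation}\label{eq:legal}
S_t\subseteq S_{t-1}\cup\{q_t\}
\qquad\mbox{and}\qquad \sum_{n\in S_t}\ell_n\le C .
\end{equation}
Query $t$ is a hit if $q_t\in S_{t-1}$. The policy is {\em online} if $S_t$
depends only on the input up to step $t$ and on private random choices. It may
keep metadata on uncached objects. The input never depends on the policy's random
choices.

A {\em fractional cache of capacity $B$} is a sequence $x_0=0,x_1,x_2,\ldots$ in
$[0,1]^N$ such that
\[
x_t(n)\le x_{t-1}(n)\ \mbox{ for } n\ne q_t
\qquad\mbox{and}\qquad \sum_n \ell_n x_t(n)\le B .
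\]
The vector $x_t$ is revealed at step $t$. We regard $x_{t-1}(q_t)$ as the hit
probability of query $t$.

\subsection{Independent schedules}\label{sec:sched}

The following continuous-time model will serve for both fractional caches and TTL
caches. A {\em schedule} for an object is a random, locally finite family of
disjoint intervals $[a,d)$ with $-\infty<a<d\le\infty$. These intervals, called
{\em sojourns}, are the periods during which we would like to store the object.
One sojourn may start at the instant another ends. We assume that
\begin{itemize}
\item the schedules of different objects are independent, and
\item almost surely, no two sojourns start at the same instant.
\end{itemize}
No stationarity, renewal or mixing property is assumed.

Let $A_n(t)$ be the start of the sojourn of object $n$ that contains $t$, with
$A_n(t)=\infty$ if there is none. The {\em mean occupancy} and the {\em mean
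occupancy profile} are
\[
\mu(t)=\sum_n\ell_n\P(A_n(t)<\infty),\qquad
F(a,t)=\sum_n\ell_n\P(A_n(t)<a).
\]

\section{Eviction by scanning}\label{sec:scan}

Suppose that $B\ge4$ and $\mu(t)\le B$ for all $t$. Let $J\ge1$ be the least
integer with $2^J>\sqrt{B}/2$, so that $2^J\le\sqrt{B}<2^{J+1}$. Put $z_0=0$ and
$\varphi_J=1$, and for $0\le j<J$ put
\[
\varphi_j=\frac{2^j}{\sqrt{B}},\qquad
g_j=\frac{7(j+1)}{\varphi_j},\qquad
z_{j+1}=z_j+g_j+1 .
\]
Since $\sum_{j\ge0}(j+1)2^{-j}=4$ and $J+1\le 2^J$,
\begin{equation}\label{eq:zJ}
z_J+1\le 29\sqrt{B}.
\end{equation}

When a sojourn starts, it receives an independent {\em mark} $U$, uniform on
$(0,1)$, which never changes. A {\em scan at time $t$} examines all sojourns that
contain $t$, in increasing order of their starts. The sojourn with start $a$ and
mark $U$ is treated as follows.
\begin{enumerate}
\item Let $W(a,t)$ be the total size of the sojourns with start before $a$ that
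have passed this scan. The {\em excess} is $Z=W(a,t)-F(a,t)$.
\item The {\em level} of the sojourn is the largest $j\in\{1,\ldots,J\}$ with
$Z\ge z_j$, or $0$ if there is none.
\item At level $j$, the sojourn {\em passes} if $U>\varphi_j$ and {\em fails}
otherwise.
\end{enumerate}
A sojourn is {\em cut} from the first time it fails a scan. Its object is then
left out of the cache for the rest of the sojourn. A cut sojourn still takes part
in later scans, as metadata, and it counts towards $W$ whenever it passes. Thus a
scan uses only the current starts, the marks and $F(\cdot,t)$. It uses neither
the outcomes of earlier scans nor the ends of the current sojourns.

\begin{theorem}\label{thm:scan}
Consider schedules as in Section \ref{sec:sched} with $\mu(t)\le B$ for all $t$,
where $B\ge4$. Perform scans at any locally finite set of times, possibly random.
\begin{itemize}
\item[(i)] The sojourns that pass a scan at time $t$ have total size at most
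$\mu(t)+29\sqrt{B}$.
\item[(ii)] Given the schedule of any one object, each of its sojourns is ever
cut with conditional probability at most $2/\sqrt{B}$.
\end{itemize}
\end{theorem}

The proof needs a maximal inequality for thinned random points. It is akin to the
relative-deviation bounds of \cite{LLS01} for identically distributed samples. We
derive it using Le Cam's Poissonization device and Cairoli's iteration of Doob's
inequality \cite{Cairoli70}. Let $\kappa=1-1/e$.

\begin{lemma}\label{lem:max}
Let $\xi_m$ be finitely many independent random elements, each either void or a
point $(A_m,D_m)$ of $\mathbb{R}\times(\mathbb{R}\cup\{\infty\})$. Let
$\ell_m\in(0,1]$ satisfy $\sum_m\ell_m\P(\xi_m\mbox{ is not void})\le B$. Let the
$U_m$ be independent uniform marks, independent of the $\xi_m$, and let
$B^{-1/2}\le\varphi\le1/2$. For a quadrant $Q=\{(a,d):a>u,\ d>t\}$ with
$-\infty\le u<\infty$ and $t\in\mathbb{R}$, put
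\[
X(Q)=\sum_m\ell_m\one\{\xi_m\in Q,\ U_m>\varphi\},\qquad
\nu(Q)=\sum_m\ell_m\P(\xi_m\in Q).
\]
Then for every $g>0$,
\[
\P\Big(\sup_Q\,[X(Q)-\nu(Q)]\ge g\Big)\le 4e\,B^2\varphi^4\,e^{-\kappa\varphi g}.
\]
\end{lemma}

\begin{proof}
Every quadrant is an increasing union of quadrants with rational corners, so the
supremum may be restricted to those. By monotone convergence and Markov's
inequality, it suffices to show that
\begin{equation}\label{eq:goal}
\E\max_Q e^{\kappa\varphi(X(Q)-\nu(Q))}\le 4eB^2\varphi^4
\end{equation}
when the corner $(u,t)$ ranges over a finite rectangular grid.

{\em Poissonization.} Let $\eta_m=\xi_m$ if $U_m>\varphi$, and let $\eta_m$ be
void otherwise. Take independent copies $\eta_{m,1}=\eta_m,\eta_{m,2},\ldots$ and
independent Poisson variables $K_m$ of mean $1$. For each $m$, the points
$\eta_{m,k}$ with $k\le K_m$ form a Poisson process of intensity
$(1-\varphi)\P(\xi_m\in\cdot)$. Put
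\[
\Pi(Q)=\sum_m\ell_m\sum_{k=1}^{K_m}\one\{\eta_{m,k}\in Q\}.
\]
Since $\P(K_m\ge1)=\kappa$ and $\E(K_m-1)^+=1-\kappa$, conditioning on
$\eta=(\eta_m)$ gives
$\E[\Pi(Q)\mid\eta]=\kappa X(Q)+(1-\kappa)(1-\varphi)\nu(Q)$. That is,
\begin{equation}\label{eq:cond}
\kappa\,(X(Q)-\nu(Q))=\E[\,\Pi(Q)-(1-\varphi/e)\nu(Q)\mid\eta\,].
\end{equation}
Define
\[
\Psi_\vartheta(Q)=\log\E e^{\vartheta\Pi(Q)}
=(1-\varphi)\sum_m\P(\xi_m\in Q)(e^{\vartheta\ell_m}-1)
\]
and $M(Q)=\exp(\varphi\Pi(Q)-\Psi_\varphi(Q))$. By convexity,
$e^{\varphi\ell_m}-1\le\ell_m(e^\varphi-1)$. Also, as $\varphi\le1/2$,
\[
(1-\varphi)(e^\varphi-1)\le1-e^{-\varphi}
\le\varphi-\frac{\varphi^2}{2}+\frac{\varphi^3}{6}\le\varphi(1-\varphi/e).
\]
So $\Psi_\varphi(Q)\le\varphi(1-\varphi/e)\nu(Q)$. By (\ref{eq:cond}) and Jensen's
inequality, the left side of (\ref{eq:goal}) is at most $\E\max_Q M(Q)$.

{\em Two applications of Doob's inequality.} Write $M(u,t)$ for $M(Q)$, and let
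$u_0,t_0$ be the smallest coordinates of the grid. Let $p=1+1/(B\varphi^2)\le2$
and $p'=p/(p-1)=1+B\varphi^2\le2B\varphi^2$. For each $t$, as $u$ decreases,
$M(u,t)$ is a martingale for the filtration generated by the Poisson points in
the half-plane $\{a>u\}$. This filtration does not depend on $t$, so
$\max_tM(u,t)$ is a nonnegative submartingale. Also, $M(u_0,t)$ is a martingale
as $t$ decreases. Therefore
\[
\E\max_{u,t}M(u,t)\le p'\,\big\|\max_tM(u_0,t)\big\|_p
\le (p')^2\,\|M(u_0,t_0)\|_p .
\]

It remains to show that $\|M(Q)\|_p\le e$. For $y\ge0$, integrating
$p(e^{py}-e^y)\le p(p-1)ye^{py}$ gives
\[
e^{py}-1-p(e^y-1)\le\tfrac12\,p(p-1)y^2e^{py}.
\]
Take $y=\varphi\ell_m$. Then $y^2\le\varphi^2\ell_m$ and
$(1-\varphi)e^{py}\le e^{\varphi}\le2$, so
\[
\log\E M(Q)^p=\Psi_{p\varphi}(Q)-p\Psi_\varphi(Q)\le p(p-1)\varphi^2B=p .
\]
This proves (\ref{eq:goal}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scan}]
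(i) Suppose some sojourn passes, and let $a$ be the start of the last one that
does. Its level is below $J$, so $W(a,t)<F(a,t)+z_J\le\mu(t)+z_J$. Add its own
size and use (\ref{eq:zJ}).

(ii) Condition on the schedule of object $n$, and fix one of its sojourns
$\sigma$, with start $a$ and mark $U$. For $m\ne n$, let $\xi_m=(A_m,D_m)$ if
object $m$ has a sojourn $[A_m,D_m)$ with $A_m<a<D_m$, and let $U_m$ be its mark.
Otherwise let $\xi_m$ be void and $U_m$ a fresh uniform variable. The $\xi_m$ are
independent, and the conditioning does not affect their laws. Also
$\sum_m\ell_m\P(\xi_m\mbox{ is not void})\le\mu(a)\le B$. In a scan at any time
$t\in\sigma$, the sojourns examined before $\sigma$ are exactly those $\xi_m$
with $D_m>t$.

For $0\le j<J$, let $X_j$ be the function $X$ of Lemma \ref{lem:max} with
$\varphi=\varphi_j$, and let
\[
G_j=\Big\{\sup_Q\,[X_j(Q)-\nu(Q)]\ge g_j\Big\}.
\]
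Since $4e<16$ and $e^{7\kappa}>64$, the lemma gives
\begin{equation}\label{eq:Gj}
\P(G_j)\le 4e\cdot16^j\,e^{-7\kappa(j+1)}\le4^{-(j+1)}.
\end{equation}

We claim that $G_j$ occurs if $\sigma$ has level $j+1$ in some scan, say at time
$t$. Suppose first that a sojourn examined before $\sigma$ in this scan has level
below $j$. Let $u$ be the start of the last such sojourn, and let $Q$ be the
quadrant with corner $(u,t)$. Every examined sojourn with start in $(u,a)$ has
level at least $j$, so it passes only if its mark exceeds $\varphi_j$. Hence
\[
W(a,t)\le W(u,t)+1+X_j(Q).
\]
From the definition of $F$, we have $F(a,t)\ge F(u,t)+\nu(Q)$; this is an
inequality between deterministic functions, valid for all $u<a\le t$. As
$W(u,t)-F(u,t)<z_j$, it follows that
\[
z_{j+1}\le W(a,t)-F(a,t)\le z_j+1+X_j(Q)-\nu(Q),
\]
and so $X_j(Q)-\nu(Q)\ge g_j$. If no earlier sojourn has level below $j$, take
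the quadrant $Q$ with corner $(-\infty,t)$. Then $W(a,t)\le X_j(Q)$ and
$F(a,t)\ge\nu(Q)$, so $X_j(Q)-\nu(Q)\ge z_{j+1}\ge g_j$. The claim is proved.

Thus $\sigma$ can be cut only if $U\le\varphi_0$, or if for some $1\le j\le J$
both $G_{j-1}$ and $U\le\varphi_j$ hold. The mark $U$ is independent of the
events $G_j$. By (\ref{eq:Gj}) and $\varphi_J<2^{J+1}/\sqrt{B}$, the probability
that $\sigma$ is cut is at most
\[
\varphi_0+\sum_{j=1}^J\varphi_j4^{-j}
\le\frac1{\sqrt{B}}\Big(1+\sum_{j=1}^{J-1}2^{-j}+2^{1-J}\Big)
=\frac2{\sqrt{B}}. \qedhere
\]
\end{proof}

Note that (ii) remains true, with the same proof, if we condition on more
information about object $n$, as long as it is independent of the marks and of
the other objects' schedules.

\section{Matching an arbitrary average of caches}\label{sec:main}

Write
\[
B^+=B+33\sqrt{B}+62 .
\]

\begin{theorem}\label{thm:main}
Let objects have size at most $1$, and let $B>0$. There is a randomized online
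policy of capacity $B^+$ which, given any fixed trace and any fractional cache
$x$ of capacity $B$ for that trace, satisfies
\[
\P(n\in S_t)\ \ge\ x_t(n)\qquad\mbox{for all $n$ and $t$.}
\]
\end{theorem}

In particular, if $x_t(q_t)=1$ for all $t$, as in classical paging, then the
policy always stores the queried object.

\begin{proof}
We inflate $x$ slightly to compensate for the cuts, and exempt from scanning the
objects whose inflated value reaches $1$. Let
\[
B'=(\sqrt{B}+2)^2,\qquad \varepsilon=\frac2{\sqrt{B'}},\qquad
y_t(n)=\min\Big\{1,\frac{x_t(n)}{1-\varepsilon}\Big\}.
\]
Since $(1-\varepsilon)B'=\sqrt{B}(\sqrt{B}+2)\ge B$, we have
$\sum_n\ell_ny_t(n)\le B'$. Call $n$ {\em pinned} at step $t$ if $y_t(n)=1$.

{\em Schedules.} Consider a query $i$, for object $n$, and let $i'\le\infty$ be
the index of the next query for $n$. On $i\le t<i'$ the sequence $y_t(n)$ is
nonincreasing. If $n$ is pinned at all these steps, query $i$ creates no sojourn.
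Otherwise let $u$ be the first of these steps at which $n$ is not pinned, and
draw an independent uniform variable $V_i$. The steps $t$ with
\[
u\le t<i'\qquad\mbox{and}\qquad V_i<y_t(n)
\]
form a set $\{t:u\le t<d\}$. If this set is nonempty, give $n$ the sojourn
$[u+n/(2N),\,d)$. The offset $n/(2N)$ serves only to make the starts distinct.

These schedules satisfy the assumptions of Section \ref{sec:sched}. An object
pinned at step $t$ has no sojourn meeting $[t,t+1)$. An object $n$ not pinned at
step $t$ has one with probability $y_t(n)$, and this sojourn then contains
$t+1/2$. So for $\tau\in[t,t+1)$,
\begin{equation}\label{eq:mu}
\mu(\tau)\le\sum_{n:\,y_t(n)<1}\ell_ny_t(n)\le B'.
\end{equation}

{\em The policy.} At step $t$, perform a scan at time $t+1/2$, with $B'$ in place
of $B$. Let $S_t$ consist of the pinned objects and of the objects that have an
uncut sojourn containing $t+1/2$ after this scan. This is an online rule. Indeed,
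$F(a,t+1/2)$ is the sum of $\ell_ny_t(n)$ over the previously queried, unpinned
objects whose current value of $u+n/(2N)$ is less than $a$, and this sum is known
at step $t$.

We check (\ref{eq:legal}). Let $n\in S_t$ with $n\ne q_t$. If $n$ is pinned at
step $t$, it was pinned at step $t-1$. If it has an uncut sojourn with $u<t$, it
had the same uncut sojourn at step $t-1$. If it has one with $u=t$, then $u>i$
because $n\ne q_t$, so it was pinned at step $t-1$. In all cases $n\in S_{t-1}$.
By (\ref{eq:mu}) and Theorem \ref{thm:scan}(i),
\[
\sum_{n\in S_t}\ell_n\le\sum_n\ell_ny_t(n)+29\sqrt{B'}\le B'+29\sqrt{B'}=B^+ .
\]

Finally, a pinned object is in $S_t$ with probability $1$. For any other object,
Theorem \ref{thm:scan}(ii) gives $\P(n\in S_t)\ge(1-\varepsilon)y_t(n)=x_t(n)$.
\end{proof}

Because the guarantee holds for each query separately, for any costs $c_t\ge0$
and any horizon $T$,
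\[
\E\sum_{t=1}^T c_t\one\{q_t\notin S_{t-1}\}\ \le\
\sum_{t=1}^T c_t\,(1-x_{t-1}(q_t)).
\]
The policy does not need to know the costs. We also obtain the general
counterpart of (\ref{eq:kRU}).

\begin{corollary}\label{cor:mix}
Let objects have size at most $1$. Take online policies of capacities
$B_1,\ldots,B_r$ and weights $\theta_i\ge0$ with sum $1$, and let
$B=\sum_i\theta_iB_i>0$. There is an online policy of capacity $B^+$ whose hit
probability on every query of every fixed trace is at least
$\sum_i\theta_ih^{(i)}$, where $h^{(i)}$ is the hit probability of policy $i$ on
that query.
\end{corollary}

\begin{proof}
Simulate the policies on metadata, condition on their random choices, and apply
Theorem \ref{thm:main} to $x_t(n)=\sum_i\theta_i\one\{n\in S^{(i)}_t\}$.
\end{proof}

The policies may be FIFO, random eviction, CLIMB or any others, and they need not
be of the same kind. For a probability distribution on traces of bounded length,
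let $m^*(C)$ be the infimum of the expected number of misses over online policies
of capacity $C$. Corollary \ref{cor:mix} shows that this curve is convex up to a
shift of order $\sqrt{B}$:
\begin{equation}\label{eq:convex}
m^*(B^+)\le\theta\, m^*(K)+(1-\theta)\,m^*(L)
\quad\mbox{if } B=\theta K+(1-\theta)L,\ \ 0\le\theta\le1.
\end{equation}

\section{Square-root spare capacity is necessary}\label{sec:lower}

For unit sizes, the optimal {\em offline} miss curve is convex \cite{Michaud16}.
Online, the shift in (\ref{eq:convex}) cannot be reduced in order. The following
bound applies to randomized policies that know the demand distribution and may
decline to store a queried object.

\begin{theorem}\label{thm:lower}
For every sufficiently large integer $B$, there are integers $K<B<L$ with
$K+L=2B$, and a distribution on traces of bounded length over unit-size objects,
such that
\[
m^*(B+s)>\tfrac12\,m^*(K)+\tfrac12\,m^*(L)
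\qquad\mbox{for all } 0\le s\le\sqrt{B}/30 .
\]
Hence, for such $B$, neither Theorem \ref{thm:main} nor Corollary \ref{cor:mix}
holds with $B+\sqrt{B}/30$ in place of $B^+$.
\end{theorem}

\begin{proof}
Let $K=\lfloor(2B-1)/3\rfloor$ and $L=2B-K\ge2K+1$. Take disjoint sets of objects
$\mathcal{D}=\{1,\ldots,2K\}$, $\mathcal{E}$ and $\mathcal{F}$, with
$|\mathcal{E}|=|\mathcal{F}|=K$. Let $R$ be a uniformly random $K$-subset of
$\mathcal{D}$, and let $d_1<\cdots<d_K$ be the elements of
$\mathcal{D}\setminus R$. The trace has four phases.
\begin{enumerate}
\item Query each object of $\mathcal{D}$, and then each object of $\mathcal{E}$.
\item Query each object of $\mathcal{E}$ independently with probability $1/4$.
\item For $i=1,\ldots,K$, query the $i$th object of $\mathcal{F}$ exactly $d_i$
times in a row.
\item Query each object of $\mathcal{F}$, and then each object of $R$.
\end{enumerate}
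The repetitions in phase 3 serve to announce $R$. Call the expected number of
hits in phases 2 and 4 the {\em score} of a policy.

LRU with capacity $K$ hits on all of phase 2 and on $\mathcal{F}$ in phase 4. Its
score is $5K/4$. With capacity $L$, one can keep $\mathcal{D}$ through phases 1
and 2, using one further slot for the current object of $\mathcal{E}$ and then
for the first object of $\mathcal{F}$. When the $(i+1)$st object of $\mathcal{F}$
is first queried, $d_i$ is known and that object is evicted. This policy holds
$\mathcal{F}\cup R$ at the start of phase 4, so its score is at least $2K$. The
average of the two scores is at least $13K/8$.

Every policy misses the first query for each object, and these two policies hit
on all the repetitions in phase 3. So it suffices to bound the score of every
online policy of capacity $C=B+s$ by a number less than $13K/8$. Write
$C=3K/2+w$, where $0<w\le s+3/2$.

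Condition on the cache content after phase 1, which is independent of the rest of
the trace. Suppose it includes $y$ objects of $\mathcal{D}$, and let $X$ of these
lie in $R$. Then $X$ is hypergeometric with mean $y/2$. Phase 2 gives at most
$(C-y)/4$ hits in expectation. A hit in phase 4 requires the object to be cached
when that phase starts, so there are at most $\min\{C,K+X\}$ such hits. Put
$v=C-K=K/2+w$. Since $\min\{X,v\}=(X+v-|X-v|)/2$, the conditional score is at
most
\begin{equation}\label{eq:score}
\frac{C-y}4+K+\E\min\{X,v\}=\frac{13K}8+\frac{3w}4-\frac12\,\E|X-v| .
\end{equation}

We claim that $\E|X-v|\ge\sqrt{K}/14$ for all $y$ when $B$ is large. If
$|y-K|>K/2$, then $\E|X-v|\ge|y/2-v|\ge K/4-w$, which suffices. Otherwise let
$\zeta=X-y/2$. Replacing $R$ by its complement shows that $\zeta$ is symmetric,
so $\E|X-v|\ge\E|\zeta|$. Replacing the $y$ objects by the other $2K-y$ only
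changes the sign of $\zeta$, so in bounding $\E|\zeta|$ we may assume
$K/2\le y\le K$. Then
\[
\E\zeta^2=\frac{y(2K-y)}{4(2K-1)}\ge\frac y8,\qquad \E\zeta^4\le\frac{3y^2}{16}.
\]
The second bound holds for a binomial$(y,1/2)$ variable. It carries over because
the expectation of a convex function of a sample sum is no larger without
replacement than with replacement \cite[Theorem 4]{Hoeffding63}. By H\"older's
inequality,
\[
\E|\zeta|\ge\frac{(\E\zeta^2)^{3/2}}{(\E\zeta^4)^{1/2}}
\ge\sqrt{\frac y{96}}\ge\frac{\sqrt{K}}{14},
\]
which proves the claim.

So (\ref{eq:score}) is at most $13K/8+\frac34(w-\sqrt{K}/21)$. For large $B$ we
have $\sqrt{K}/21>\sqrt{B}/26>\sqrt{B}/30+3/2\ge w$, and the theorem follows.
\end{proof}

\section{Discussion: Networks of capacity-driven caches}\label{sec:net}

Consider a finite network of caches, of any topology. Each query follows a path
of caches that ends at an origin server, and is served by the first node that
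holds the object. As in \cite{Kesidis17}, the object returns along the reverse
path in negligible time. Caches that it traverses may store it.

By a {\em TTL network} we mean any such system with no capacity limits in which
each object is managed online by its own timers. The timers may be random, may
depend on the node and on the object's history, and may or may not be reset upon
hits. We assume that the queries and timers of different objects are independent,
that queries are locally finite, and that almost surely no two are simultaneous.

A sojourn of object $n$ at node $v$ starts at each query for $n$ that reaches $v$
and after which $v$ stores $n$. It ends when the copy expires or when the next
query for $n$ reaches $v$. This gives schedules at each node, with mean occupancy
$\mu_v$ and profile $F_v$. For example, take a single cache with constant timers
$T_n$ that are reset upon hits, under stationary renewal demand with rates
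$\lambda_n$ and inter-query distribution functions $H_n$. Then, for $a\le t$,
\[
F(a,t)=\sum_n\ell_n\lambda_n\int_{\min\{t-a,\,T_n\}}^{T_n}(1-H_n(y))\,dy .
\]

\begin{corollary}\label{cor:net}
Consider a TTL network as above, with objects of size at most $1$, known profiles
$F_v$, and $\mu_v(t)\le B_v$ for all $v$ and $t$. There is a randomized online
policy, which may decline to store a queried object, under which node $v$ never
stores more than $B_v$ and the following holds. Given the queries and timers of
any one object, each query for it that the TTL network serves from cache $v$ is
again served from $v$ with probability at least $1-31/\sqrt{B_v}$.
\end{corollary}

\begin{proof}
Run the timers of the TTL network as metadata. A node with $B_v\le31^2$ stores
nothing. Any other node discards each sojourn independently with probability
$29/\sqrt{B_v}$. The remaining schedules are independent, their profile is a
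known multiple of $F_v$, and their mean occupancy is at most $B_v-29\sqrt{B_v}$.
Scan them, with parameter $B_v$, whenever one of their sojourns starts, and store
exactly the objects whose current sojourn is neither discarded nor cut. The
sojourns stored at any time all passed the scan at the latest of their starts. So
by Theorem \ref{thm:scan}(i) their total size is at most $B_v$.

Every stored copy is also present in the TTL network. Hence a query travels at
least as far as it would there, and the object is available at every node where a
sojourn starts. If a query travels further, the additional nodes do not update
their timers, so the simulation remains exact.

Suppose the TTL network serves a query from $v$. No earlier node on its path
holds the object. Node $v$ holds it unless the sojourn that this query ends was
discarded or cut. By Theorem \ref{thm:scan}(ii) and the note after its proof,
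this has conditional probability at most $(29+2)/\sqrt{B_v}$.
\end{proof}

The bound does not deteriorate with the depth of the network. So exact hit rates
for TTL networks, such as those of \cite{Berger14}, give guaranteed hit rates for
a capacity-driven network.

The order $1/\sqrt{B}$ is optimal even for one cache. Take $2B$ unit-size
objects. Independently with probability $1/2$, each is queried once in $(0,1)$
and once in $(1,2)$; otherwise it is never queried. The number $X$ of queried
objects is binomial$(2B,1/2)$. With timers of length $2$, the mean occupancy is
at most $B$ and the expected number of hits is $B$. A cache of capacity $B$ that
starts empty and does not prefetch has at most $\min\{X,B\}$ hits. H\"older's
inequality gives $\E|X-B|\ge\sqrt{B/6}$, so
$\E\min\{X,B\}=B-\frac12\E|X-B|\le B-\sqrt{B}/5$.

\section{Summary}

The $k$RU cache realizes one particular average of two nested caches. We showed
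that, for objects of size at most $1$ and traces independent of the policy's
random choices, every average of online caches and every online fractional cache
of capacity $B$ can be matched on each query using $O(\sqrt{B})$ spare capacity,
and that this order is necessary. The same eviction rule runs TTL networks with
independent objects and known occupancy profiles under hard capacities, with a
relative loss of the optimal order $1/\sqrt{B}$. The constants have not been
optimized, so the bounds are informative only for large caches, and each scan
makes a full pass over the metadata. The best constants and a constant-time
implementation remain open.

\end{document}
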